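# Weak order one for the Euler scheme with measurable drift, and the tuning of Bayesian estimators under discrete observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study diffusions with additive noise whose drift is only bounded and measurable. For such drifts, the known weak error bound for the Euler scheme with $m$ steps is $m^{-1/2}$. We prove that the Wasserstein error is $O(1/m)$, as for smooth coefficients, whenever the drift is a gradient, and hence for every drift in dimension one. For general drifts in higher dimension the exponent $1/2$ is optimal. We identify the obstruction and remove it with a second evaluation of the drift at each step. We then determine how many Euler steps Bayesian estimation from $N$ discrete observations requires. The approximate posterior merges almost surely with the exact one in all gradient models if and only if $m/\sqrt N\to\infty$. In dimension at least two, it does so in all models if and only if $\liminf m/N>0$.

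## 1 Introduction

Let $Y_0,\dots,Y_N$ be observations, at times $0,T,\dots,NT$, of a stationary solution of

$$dX_t=b_\theta(X_t)\,dt+dW_t \tag{1.1}$$

in $\mathbb R^d$. Given a prior density $\pi$, the Bayesian estimator of $f(\theta)$ is

$$E_N[f]:=\frac{\int f(\theta)\prod_{i=1}^Np_\theta(Y_{i-1},Y_i)\,\pi(\theta)d\theta}{\int\prod_{i=1}^Np_\theta(Y_{i-1},Y_i)\,\pi(\theta)d\theta}. \tag{1.2}$$

The transition density $p_\theta$ is rarely available. Following Pedersen [15], one replaces it by the density of the Euler scheme with $m$ steps, which is in turn computed by simulation. The question is how large $m$ must be.

Cano, Kessler and Salmerón [4] proved convergence of the resulting posterior for fixed $N$. Kohatsu-Higa, Vayatis and Yasuda [10], [11] let $N$ grow, and studied the tunings under which the exact and simulated estimators differ by $O(N^{-1/2})$ almost surely. Assumption 2.3 (6)-(b) of [10] requires the density to be approximated within $O(N^{-1/2})$. For smooth coefficients the Euler error is $O(1/m)$ (Talay and Tubaro [16], Bally and Talay [1], Guyon [6]), which gives their rule $m=\sqrt N$.

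Threshold models, controlled systems and Langevin dynamics with non-differentiable potentials all have irregular drifts, and the known rates are then slower. Mikulevičius and Platen [14] obtained weak order $\alpha/2$ for $\alpha$-Hölder coefficients, and Holland [7] almost $(1+\alpha)/2$ for an $\alpha$-Hölder drift. Kohatsu-Higa, Lejay and Yasuda [9] treated discontinuous drifts by mollification. For a bounded measurable drift, Bencheikh and Jourdain [2] proved order $1/2$ in total variation. They reached order one, up to a logarithm, under an integrability condition on $\operatorname{div}b$, or bounded variation when $d=1$. Jourdain and Menozzi [8] estimated the densities for $L^q$–$L^\rho$ drifts, with order at most $1/2$. To our knowledge, no order above $1/2$ was known for general bounded measurable drifts, even when $d=1$. That order leads to $m\asymp N$.

We prove that if $b=\nabla V$ with $V$ merely Lipschitz, then

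$$\left|E\varphi(X^x_{(m)})-E\varphi(X^x_T)\right|\le \frac Cm\qquad\text{for all 1-Lipschitz }\varphi,$$

where $X^x_{(m)}$ is the Euler approximation and $C$ depends only on $d$, $T$ and $\sup|b|$. The density error can still be of size $m^{-1/2}$. However, the leading error of the posterior is the density error tested against the score, and the score is locally Lipschitz. The rule $m=\sqrt N$ therefore survives for gradient drifts with no regularity in space. Without the gradient structure it fails, even for continuous drifts.

The proof combines the telescoping sum of [16] with a corrector, an idea from homogenization [3]. It shows that, up to $O(1/m)$, the scheme multiplies the drift by an explicit factor $1+\gamma_h$ with $\gamma_h=O(m^{-1/2})$. For gradients the effect of this factor cancels, by a nonlocal form of the classical identity $\Delta V\,\nabla V=\operatorname{div}(\nabla V\otimes\nabla V-\frac12|\nabla V|^2\mathrm{Id})$.

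Section 2 contains the setting and the two main theorems. In Section 3 we derive the weak error theorem from Proposition 3.1, which is proved in Section 4. Section 5 gives the tuning results. Density estimates are collected in the Appendix.

## 2 Settings and Main Theorems

### 2.1 Settings

Fix $T>0$, and put $h=T/m$ and $t_k=kh$. Let $g_t$ be the $\mathcal N(0,t\,\mathrm{Id})$ density and $G_t$ convolution with $g_t$.

**(i). (Model process)** The drift $b:\mathbb R^d\to\mathbb R^d$ is Borel, with $|b|\le K$ everywhere. The equation $dX_t=b(X_t)dt+dW_t$, $X_0=x$, has a unique solution $X^x$ [17]. Its semigroup is $P_t$ and its density is $p_t(x,y)$. We write $p=p_T$ and $B=b\cdot\nabla$. When needed, a superscript $b$ indicates the drift.

**(ii). (Approximating process)** Let $\tilde X_0=x$ and

$$\tilde X_{k+1}=\tilde X_k+hb(\tilde X_k)+W_{t_{k+1}}-W_{t_k}.$$

The transition operator of this chain is $Q$, and $\rho_k(x,\cdot)$ is the law of $\tilde X_k$. Put $X^x_{(m)}=\tilde X_m$, $\tilde p^m=\rho_m$ and

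$$\mathcal E_m(\varphi;x):=E\varphi(X^x_{(m)})-E\varphi(X_T^x).$$

**(iii). (Classes of drifts)** We call $b$ a *gradient* if $b=\nabla V$ a.e. for a Lipschitz function $V$. This always holds when $d=1$. We call $b$ *confining* if $b(x)\cdot x\le-r|x|$ for some $r>0$ and all large $|x|$.

**(iv). (Test functions)** $\mathrm{Lip}(\lambda,x)$ is the set of locally Lipschitz $\varphi$ with $|\nabla\varphi(y)|\le e^{\lambda|y-x|}$. The case $\lambda=0$ defines the Wasserstein distance $\mathcal W_1$.

**(v). (Correction factor)** Let $M$ be the radial function with Fourier transform

$$\hat M(\xi)=\frac1\sigma-\frac1{e^\sigma-1},\qquad\sigma=\frac{|\xi|^2}2.$$

By Lemma 6.2, $M$ and $\nabla M$ are integrable. Put $a_0=2-(e^{1/2}-1)^{-1}>0$, which is the value of $\hat M$ on the unit sphere, and $a_1=\int|\nabla M|$. Define

$$\gamma_h(y):=\sqrt h\int\nabla M(\zeta)\cdot b(y-\sqrt h\,\zeta)\,d\zeta. \tag{2.1}$$

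Then $|\gamma_h|\le a_1K\sqrt h$.

### 2.2 Main Theorems

**Theorem 2.1** *Let $x\in\mathbb R^d$, $\lambda\ge0$ and $\varphi\in\mathrm{Lip}(\lambda,x)$. Below, $C$ depends only on $d,T,K,\lambda$.*

**(i).** *If $b$ is a gradient, then $|\mathcal E_m(\varphi;x)|\le C/m$ for all $m\ge1$.*

**(ii).** *If $b$ is a confining gradient, then the invariant laws $\mu$ of the diffusion and $\mu_h$ of the scheme satisfy $\mathcal W_1(\mu_h,\mu)=O(h)$.*

**(iii).** *For every $b$ we have $\mathcal E_m(\varphi;x)=o(m^{-1/2})$. If $d\ge2$ and $0<\eta_m\to0$, there is a bounded continuous drift such that, for $\varphi(y)=y_1$,*

$$\limsup_{m\to\infty}\ \sqrt m\,|\mathcal E_m(\varphi;x)|/\eta_m=\infty.$$

**(iv).** *Let $\zeta_k$ be i.i.d. with density $|\nabla M|/a_1$ and independent of $W$. Put $\nu_k=a_1\nabla M(\zeta_k)/|\nabla M(\zeta_k)|$. For every $b$, the scheme*

$$\bar X_{k+1}=\bar X_k+h\Big(1-\sqrt h\,\nu_k\cdot b(\bar X_k-\sqrt h\,\zeta_k)\Big)b(\bar X_k)+W_{t_{k+1}}-W_{t_k},\qquad\bar X_0=x,$$

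*satisfies $|E\varphi(\bar X_m)-E\varphi(X^x_T)|\le C/m$.*

We turn to estimation. Let $\Theta$ be a compact interval with the true value $\theta_0$ in its interior.

**Assumption 2.2** *A model is a family (1.1), together with a prior, satisfying the following.*

**(1). (Observation process)** *$b_{\theta_0}$ is confining, and $(Y_i)$ is stationary with invariant density $\mu$.*

**(2). (Prior distribution)** *$\pi$ is continuous and positive on $\Theta$.*

**(3). (Regularity in the parameter)** *$\theta\mapsto b_\theta$ is a $C^3$ map into the bounded Borel vector fields with the supremum norm.*

**(4). (Identifiability)** *Neither $\partial_\theta p_\theta|_{\theta=\theta_0}$ nor any $p_\theta-p_{\theta_0}$ with $\theta\ne\theta_0$ vanishes almost everywhere.*

A *gradient model* is one in which every $b_\theta$ is a gradient. A *tuning* is a sequence $m=m(N)$ with $m\ge N^\delta$ for some $\delta>0$.

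Let $\Pi_N$ be the posterior in (1.2). Replacing $p_\theta$ by $\tilde p^m_\theta$ defines $\tilde\Pi_N$ and $\tilde E_N[f]$. We call a tuning *sufficient* for a model if $\|\tilde\Pi_N-\Pi_N\|_{TV}\to0$ a.s.

**Theorem 2.3**

**(i).** *In every gradient model, for every tuning and every $f\in C^1(\Theta)$,*

$$\tilde E_N[f]-E_N[f]=O(1/m)+o(N^{-1/2})\quad a.s.$$

**(ii).** *For any $d\ge1$, a tuning is sufficient for all gradient models if and only if $m/\sqrt N\to\infty$.*

**(iii).** *For any $d\ge2$, a tuning is sufficient for all models if and only if $\liminf m/N>0$.*

*Whenever a tuning is sufficient, $\tilde E_N[f]-E_N[f]=o(N^{-1/2})$ a.s. for all $f\in C^1(\Theta)$.*

Proposition 5.2 transfers these statements to the Monte Carlo kernel estimator of [10].

**Remark 2.4** **(i).** Theorem 2.1 (i) fails in total variation. Take $d=1$, $b(y)=\sin(y/\sqrt h)$ and $\varphi(y)=\cos(y/\sqrt h)$. Then

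$$(\tfrac12\Delta+B)\varphi=-\frac{\varphi}{2h}-\frac{b^2}{\sqrt h},\qquad Q\varphi=e^{-1/2}(\varphi-\sqrt h\,b^2)+O(h).$$

By (4.3) and Lemma 6.1 (c), the mean of $b^2$ is $\frac12+O(\sqrt h)$ on $[T/2,T]$ for both processes. Solving the two linear equations gives $\mathcal E_m(\varphi;x)\sim\frac12a_0\sqrt h$.

**(ii).** Theorem 2.1 (ii) says that the unadjusted Langevin algorithm has first-order bias with neither smoothness nor convexity of the potential. Unlike work on the convex case such as [12], we do not track the dependence on $d$.

**(iii).** The proofs use that the noise is additive and that $b$ does not depend on time. Assumption 2.2 (3) allows arbitrary discontinuities in space, but not jumps whose location moves with $\theta$.

## 3 Proof of Theorem 2.1

We write $\lesssim$ for an inequality up to a constant depending only on $d,T,K,\lambda$ and, where ergodicity is used, on the confinement constants. The following proposition is the main step.

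**Proposition 3.1** *Let $|b|\le K$, $\varphi\in\mathrm{Lip}(\lambda,x)$ and $u_t=P_t\varphi$.*

**(i).** *We have*

$$\left|\mathcal E_m(\varphi;x)-\int_0^T\!\!\int p_t(x,y)\,\gamma_h(y)\,b(y)\cdot\nabla u_{T-t}(y)\,dy\,dt\right|\lesssim h.$$

**(ii).** *For $0<t<T$, the function $p_t(x,\cdot)\nabla u_{T-t}$ belongs to $W^{1,1}(\mathbb R^d)$, and its gradient has $L^1$ norm $\lesssim t^{-1/2}+(T-t)^{-1/2}$.*

### 3.1 Gradient drifts

**Lemma 3.2** *If $b$ is a gradient and $\psi\in W^{1,1}(\mathbb R^d)$, then $|\int\psi\,\gamma_hb_j|\lesssim h\|\nabla\psi\|_{L^1}$ for each $j$.*

*Proof.* By Lemma 6.2, $\frac12\Delta M=\kappa-\delta_0$, where $\kappa$ is even, decays exponentially and has integral one. Put $\kappa_h=h^{-d/2}\kappa(\cdot/\sqrt h)$ and $D_zV(y)=V(y+z)-V(y)$. Integration by parts in (2.1) gives

$$\gamma_h=2\int\kappa_h(z)D_zV\,dz.$$

Insert this in $\int\psi\gamma_h\partial_jV$, and average the result with its image under $(y,z)\mapsto(y+z,-z)$. We obtain

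$$\int\psi\gamma_h\partial_jV=-\iint\kappa_h(z)\,D_zV\,D_z(\psi\,\partial_jV)\,dy\,dz.$$

Now $D_z(\psi\partial_jV)=\psi\,\partial_jD_zV+D_z\psi\ \partial_jV(\cdot+z)$. After an integration by parts in $y$, the right side becomes

$$\iint\kappa_h(z)\Big(\tfrac12\partial_j\psi\,(D_zV)^2-D_zV\,D_z\psi\ \partial_jV(\cdot+z)\Big)dy\,dz.$$

We conclude from $|D_zV|\le K|z|$, $\|D_z\psi\|_{L^1}\le|z|\|\nabla\psi\|_{L^1}$ and $\int|z|^2|\kappa_h|\lesssim h$. ■

*Proof of Theorem 2.1 (i).* Apply Lemma 3.2 with $\psi=p_t(x,\cdot)\partial_ju_{T-t}$ to the integral in Proposition 3.1 (i). The bound in Proposition 3.1 (ii) is integrable in $t$. ■

*Proof of Theorem 2.1 (ii).* Let $\varphi$ be 1-Lipschitz. By Section 6.3 and Lemma 6.1 (a), there is $c>0$ with $|\nabla P_{jT}\varphi(y)|\lesssim e^{-cj}e^{\lambda_0|y|}$ for all $j\ge0$. Invariance of $\mu_h$ gives

$$\mu_h(\varphi)-\mu(\varphi)=\sum_{j\ge0}\int\mathcal E_m(P_{jT}\varphi;x)\,\mu_h(dx).$$

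By part (i), the $j$-th term is $\lesssim he^{-cj}\int e^{\lambda_0|x|}\mu_h(dx)$. The last integral is bounded for small $h$. ■

### 3.2 General drifts

Since $\int\nabla M=0$, continuity of translations shows that the bounded functions $\gamma_h/\sqrt h$ tend to zero in $L^1_{loc}$. Proposition 3.1 (i) then gives the first assertion of Theorem 2.1 (iii).

For the second assertion, let $d\ge2$. Given $b$ and $\varepsilon>0$, put

$$b_m(y):=b(y)+\varepsilon\big(\cos(y_2/\sqrt h),\ \sin(y_2/\sqrt h),\ 0,\dots,0\big),\qquad\dot p^{\,b}:=\partial_\theta\, p^{\,b+\theta e_1}\big|_{\theta=0}. \tag{3.1}$$

**Lemma 3.3** *For $\varphi\in\mathrm{Lip}(\lambda,x)$,*

$$\lim_{m\to\infty}h^{-1/2}\mathcal E^{b_m}_m(\varphi;x)=\tfrac12a_0\varepsilon^2\int\varphi(y)\,\dot p^{\,b}(x,y)\,dy.$$

*Proof.* For the drift $b_m$, formula (2.1) gives $h^{-1/2}\gamma_h=a_0\varepsilon\cos(y_2/\sqrt h)+o(1)$, boundedly and in $L^1_{loc}$. Hence $h^{-1/2}\gamma_hb_m\to\frac12a_0\varepsilon^2e_1$ weakly-$*$ in $L^\infty$.

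Also $b_m\to b$ weakly-$*$. By Lemma 6.1 (a), (e), the product $p_t\nabla u_{T-t}$ for $b_m$ converges in $L^1(dy\,dt)$ to the product for $b$. The remainder in Proposition 3.1 (i) is uniform in the drift. So the limit is $\frac12a_0\varepsilon^2\int_0^TP_t\partial_1P_{T-t}\varphi(x)\,dt$, which is the stated expression by (6.2). ■

Let $b^0(x)=-x/\sqrt{1+|x|^2}$. For the drift $b^0+\theta e_1$, the derivative $Z_t=\partial_\theta X^x_t|_{\theta=0}$ solves $Z'=\nabla b^0(X^x)Z+e_1$ with $Z_0=0$. Since $\nabla b^0$ vanishes at infinity, $\int y_1\dot p^{\,b^0}(x,y)dy\to T$ as $|x|\to\infty$.

We may therefore fix a point $x_0$ and a closed ball $\mathcal X\subset C_b(\mathbb R^d;\mathbb R^d)$, centred at $b^0$ and of radius at most $1/4$, such that

$$\int y_1\,\dot p^{\,b}(x_0,y)\,dy\ge T/2\qquad\text{for all }b\in\mathcal X. \tag{3.2}$$

The drifts in $\mathcal X$ are confining with common constants.

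**Lemma 3.4** *Let $\Lambda_m:\mathcal X\to\mathbb R$ be continuous. Suppose that $\liminf\sqrt m|\Lambda_m(b_m)|>0$ for every interior point $b$ and all small $\varepsilon>0$. If $m_j\to\infty$ and $0<\eta_j\to0$, then some $b\in\mathcal X$ satisfies*

$$\sup_j\sqrt{m_j}\,|\Lambda_{m_j}(b)|/\eta_j=\infty.$$

*Proof.* Otherwise, the closed sets on which this supremum is at most $1,2,\dots$ cover $\mathcal X$. By Baire's theorem one of them contains a ball, and $\sqrt{m_j}\Lambda_{m_j}\to0$ uniformly on that ball. If $b$ is its centre and $\varepsilon$ is small, the ball contains every $b_m$. This contradicts the hypothesis. ■

By Lemma 3.3 and (3.2), Lemma 3.4 applies to $\Lambda_m(b)=\mathcal E^b_m(y_1;x_0)$. A translation moves $x_0$ to $x$, which completes the proof of Theorem 2.1 (iii).

### 3.3 The corrected scheme

*Proof of Theorem 2.1 (iv).* Put $b'=(1-\gamma_h)b$, and mark the objects associated with $b'$ by a prime. Take $\lambda\ge1$, $\varphi(x)=0$ and $\|H\|=\sup_ye^{-\lambda|y-x|}|H(y)|$.

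A step of $\bar X$ differs from an Euler step for $b'$ by a conditionally centred vector of size $O(h^{3/2})$, independent of the Brownian increment. By Taylor's formula, the transition operator $\bar Q$ of $\bar X$ satisfies

$$\|(\bar Q-Q')H\|\lesssim h^3\|\nabla^2G_hH\|\lesssim h^2\|H\|.$$

The first $m$ powers of both operators are uniformly bounded, because both drifts are bounded. Thus $\bar Q^m\varphi(x)=(Q')^m\varphi(x)+O(h)$.

Since $b'-b=O(\sqrt h)$, we have $\gamma_h'b'=\gamma_hb+O(h)$. Proposition 3.1 (i) and (6.2) give

$$(Q')^m\varphi(x)-P'_T\varphi(x)=\int_0^TP'_t(\gamma_hBu'_{T-t})(x)\,dt+O(h),$$

$$P'_T\varphi(x)-P_T\varphi(x)=-\int_0^TP'_t(\gamma_hBu_{T-t})(x)\,dt.$$

Lemma 6.1 (a), (e), used as in (4.1) below, gives $\|\nabla u'_t-\nabla u_t\|\lesssim\sqrt h$. The sum of the two lines is therefore $O(h)$. ■

## 4 Proof of Proposition 3.1

We may assume $x=0$, $\varphi(0)=0$ and $\lambda\ge1$. Fix a Borel version of $\nabla\varphi$ that satisfies its bound everywhere. For functions and measures, put

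$$\|H\|=\sup_ye^{-\lambda|y|}|H(y)|,\qquad\|\nu\|_*=\int e^{\lambda|y|}|\nu|(dy).$$

We abbreviate $p_t=p_t(0,\cdot)$, $\rho_k=\rho_k(0,\cdot)$ and $G=G_h$.

### 4.1 A priori bounds and the proof of Proposition 3.1 (ii)

Derivatives of $p_t(y,z)$ in $t$ and $y$ have integral zero in $z$. When differentiating $u_t(y)$, we may thus replace $\varphi(z)$ by $\varphi(z)-\varphi(y)$ under the integral. Lemma 6.1 (a) and the equation $\frac12\Delta u=\partial_tu-Bu$ yield

$$\|\partial_t^r\nabla u_t\|\lesssim t^{-r}\quad(r=0,1,2),\qquad\|\Delta u_t\|\lesssim t^{-1/2}. \tag{4.1}$$

Lemma 6.1 (a), (c) gives, for $t\in[t_k,t_{k+1}]$,

$$\|\rho_k\|_*\lesssim1,\qquad\|\rho_k-p_t\|_*\lesssim\sqrt h+\frac1{k+1},\qquad\|\rho_k-p_T\|_*\lesssim\sqrt{\frac{m-k+1}m}. \tag{4.2}$$

The functions $\nabla^2u_t$ and $\nabla p_s$ need not be locally bounded, so we estimate their averages. Recall that $\frac12\Delta p_s=\partial_sp_s+\operatorname{div}(bp_s)$. On a ball $O$ of radius $r$, the interior $L^2$ estimates for the Laplacian [5, Chapter 8] give

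$$\frac1{|O|}\int_O|\nabla^2u_t|\lesssim\sup_{2O}\big(|\Delta u_t|+r^{-1}|\nabla u_t|\big),$$

$$\frac1{|O|}\int_O|\nabla p_s|\lesssim\sup_{2O}\big(r^{-1}p_s+r|\partial_sp_s|+Kp_s\big).$$

Take $r=\sqrt s$, and sum over a covering of $\mathbb R^d$ with bounded overlap. The Gaussian factors make the sums converge, and

$$\int g_{2s}|\nabla^2u_t|\lesssim s^{-1/2}+t^{-1/2},\qquad\|\nabla p_s\|_*\lesssim s^{-1/2}\qquad(0<s,t\le T). \tag{4.3}$$

Since $p_s\lesssim g_{2s}$, the product rule proves Proposition 3.1 (ii).

### 4.2 Decomposition of the one-step error

Both quantities in Proposition 3.1 (i) are bounded, so we may assume $m\ge3$ and $\lambda\sqrt h\le1$. Set

$$U_k=u_{T-t_k},\qquad F(t)=Bu_{T-t},\qquad F_k=F(t_k).$$

Then

$$\mathcal E_m(\varphi;0)=\sum_{k=0}^{m-1}\langle\rho_k,\,QU_{k+1}-U_k\rangle. \tag{4.4}$$

Since $QH(y)=GH(y+hb(y))$, we have $Q=G+hBG+R$, where

$$RH(y)=h^2\int_0^1(1-v)\,\nabla^2GH\big(y+vhb(y)\big)[b(y),b(y)]\,dv.$$

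In particular $\|RH\|\lesssim\min(h\|H\|,\,h^{3/2}\|\nabla H\|)$.

Duhamel's formula reads $U_k=GU_{k+1}+hJ_k$, with $J_k=h^{-1}\int_0^hG_sF(t_k+s)ds$. Hence $BGU_{k+1}=F_k-hBJ_k$, and

$$QU_{k+1}-U_k=h(F_k-J_k)-h^2BJ_k+RU_{k+1}. \tag{4.5}$$

For $0\le s\le h$, (4.1) gives

$$\|F(t_k+s)-F_k\|\lesssim\frac1{m-k},\qquad\Big\|F(t_k+s)-F_k-\frac sh(F_{k+1}-F_k)\Big\|\lesssim\frac1{(m-k)^2}. \tag{4.6}$$

For $k=m-1$ these bounds use only $\|F\|\lesssim1$. Put $A_0=h^{-1}\int_0^hG_sds$ and $A_1=h^{-2}\int_0^hsG_sds$. In the norm $\|\cdot\|$, it follows that

$$\begin{aligned}J_k&=A_0F_k+A_1(F_{k+1}-F_k)+O\big((m-k)^{-2}\big),\\ BJ_k&=BA_0F_k+O\big(h^{-1/2}(m-k)^{-1}\big).\end{aligned} \tag{4.7}$$

The difficulty is the term $h(1-A_0)F_k$. Because $F_k$ is only measurable, this term has size $h$ rather than $h^2$. We absorb it with a corrector.

Let $M_h$ denote both $h^{-d/2}M(\cdot/\sqrt h)$ and convolution with this function, and put $\Psi=1-M_h$. By Lemma 6.2,

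$$\|\Psi H\|\lesssim\|H\|,\qquad\|\nabla M_hH\|\lesssim h^{-1/2}\|H\|. \tag{4.8}$$

With $\sigma=h|\xi|^2/2$, the symbols of $G$, $A_0$ and $\Psi$ are $e^{-\sigma}$, $(1-e^{-\sigma})/\sigma$ and $(1-e^{-\sigma})^{-1}-\sigma^{-1}$. Therefore

$$1-A_0=(1-G)\Psi,\qquad G\Psi-A_0=-M_h.$$

These are identities between convolutions with measures of finite norm $\|\cdot\|_*$, so they hold pointwise on our functions. The first gives

$$(1-A_0)F_k=(1-Q)\Psi F_k+hBG\Psi F_k+R\Psi F_k,$$

and $\|R\Psi F_k\|\lesssim h$. Substitute this and (4.7) in (4.5), and use the second identity. We get

$$QU_{k+1}-U_k=-h^2BM_hF_k+h(1-Q)\Psi F_k-hA_1(F_{k+1}-F_k)+RU_{k+1}+r_k, \tag{4.9}$$

where

$$\|r_k\|\lesssim h^2+h(m-k)^{-2}+h^{3/2}(m-k)^{-1}.$$

### 4.3 The terms of order $h$

We show that each of the last four terms of (4.9) contributes $O(h)$ to (4.4). For $r_k$ this follows by summing its bound.

For $k=0$ and $k=m-1$ we use $\|RU_{k+1}\|\lesssim h^{3/2}$. For the other $k$, we have $|RU_{k+1}|\lesssim h^2\,g_{2h}*|\nabla^2U_{k+1}|$ and $\rho_k\lesssim g_{2t_k}$. Then (4.3) gives

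$$|\langle\rho_k,RU_{k+1}\rangle|\lesssim h^2\big(t_{k+1}^{-1/2}+(T-t_{k+1})^{-1/2}\big),$$

and the sum over $k$ is $O(h)$.

Next let $H_k$ be either $A_1F_k$ or $\Psi F_k$. For $i=0,1$,

$$\sum_{k=0}^{m-1}\langle\rho_{k+i},H_{k+1}-H_k\rangle=\langle p_T,H_m-H_0\rangle+\sum_{k=0}^{m-1}\langle\rho_{k+i}-p_T,H_{k+1}-H_k\rangle=O(1).$$

Indeed, by (4.2) and (4.6) the last sum is $\lesssim\sum_k(m(m-k))^{-1/2}\lesssim1$. The case $i=0$ handles the term with $A_1$. The case $i=1$ handles the term with $1-Q$, because $\rho_kQ=\rho_{k+1}$ gives

$$\sum_{k=0}^{m-1}\langle\rho_k,(1-Q)H_k\rangle=\langle\rho_0,H_0\rangle-\langle\rho_m,H_m\rangle+\sum_{k=0}^{m-1}\langle\rho_{k+1},H_{k+1}-H_k\rangle.$$

### 4.4 The leading term

We have shown that $\mathcal E_m(\varphi;0)=-h^2\sum_k\langle\rho_k,BM_hF_k\rangle+O(h)$. On $[t_k,t_{k+1}]$, replace $\rho_k$ by $p_t$ and $F_k$ by $F(t)$. By (4.2), (4.6) and (4.8), the total cost is at most a constant times

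$$h^{3/2}\sum_{k=0}^{m-1}\Big(\sqrt h+\frac1{k+1}+\frac1{m-k}\Big)\lesssim h.$$

Thus

$$\mathcal E_m(\varphi;0)=-h\int_0^T\!\!\iint p_t(y)\,b(y)\cdot\nabla M_h(y-z)\,F(t)(z)\,dy\,dz\,dt+O(h).$$

Finally, replace $p_t(y)$ by $p_t(z)$. Lemma 6.2 gives $\int|\zeta|\,|\nabla M_h(\zeta)|e^{\lambda|\zeta|}d\zeta\lesssim1$. So by (4.3) the cost is $\lesssim h\int_0^T\|\nabla p_t\|_*dt\lesssim h$. Since $\nabla M_h$ is odd,

$$-h\int b(y)\cdot\nabla M_h(y-z)\,dy=\gamma_h(z).$$

This proves Proposition 3.1 (i). ■

## 5 Parameter Tuning and the Proof of Theorem 2.3

Constants may now depend on the model. Put $\ell_\theta=\ln p_\theta$ and $\tilde\ell_\theta=\ln\tilde p^m_\theta$, and let $S$ and $\tilde S^m$ be their $\theta$-derivatives at $\theta_0$. Define

$$I:=E[S(Y_0,Y_1)^2]>0,\qquad\beta_m:=E[\tilde S^m(Y_0,Y_1)].$$

Use Lemma 6.1 with $c$ close to one, together with the chain rule. For each $\eta>0$ and $0\le j\le3$ we obtain, uniformly in $\theta$ and $m$,

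$$|\partial^j_\theta\ell_\theta(x,y)|+h^{-1/2}|\partial_\theta^j(\tilde\ell_\theta-\ell_\theta)(x,y)|\le C_\eta e^{\eta|y-x|^2}. \tag{5.1}$$

At $(Y_0,Y_1)$, the right side has any prescribed moment once $\eta$ is small enough.

### 5.1 Reduction to the bias $\beta_m$

**Proposition 5.1** *A tuning is sufficient for a model if and only if $\sqrt N\beta_m\to0$. For every tuning and $f\in C^1(\Theta)$,*

$$\tilde E_N[f]-E_N[f]=\big(f'(\theta_0)+o(1)\big)\beta_m/I+o(N^{-1/2})\quad a.s.$$

*Proof.* The observations are exponentially mixing (Section 6.3). By Yokoyama's inequality [18], centred variables $\xi_i=\xi(Y_{i-1},Y_i)$ satisfy

$$\Big\|\sum_{i=1}^N\xi_i\Big\|_{L^q}\le C_q\sqrt N\,\|\xi_1\|_{L^{2q}}\qquad(q>2). \tag{5.2}$$

Let $L_N$ and $\tilde L_N$ be the two log-likelihoods divided by $N$. Put

$$H(\theta)=E\ell_\theta(Y_0,Y_1),\qquad D_m(\theta)=E(\tilde\ell_\theta-\ell_\theta)(Y_0,Y_1).$$

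Then $\|D_m\|_{C^2}\lesssim\sqrt h$ and $D_m'(\theta_0)=\beta_m$. Apply (5.1), (5.2) and the inequality $\sup_\Theta|v|\lesssim\int_\Theta(|v|+|v'|)$. They show that $\|L_N-H\|_{C^2}$ and $\|\tilde L_N-L_N-D_m\|_{C^2}$ have $L^q$ norms $O(N^{-1/2})$ and $O(\sqrt{h/N})$ respectively, for every $q$. Since $h\lesssim N^{-\delta}$, the Borel–Cantelli lemma gives, almost surely,

$$\|L_N-H\|_{C^2}=O(N^{-1/2+\eta})\ \text{ for all }\eta>0,\qquad\|\tilde L_N-L_N-D_m\|_{C^2}=o(N^{-1/2}). \tag{5.3}$$

Fix an outcome for which (5.3) holds. Both $L_N$ and $\tilde L_N$ converge to $H$ in $C^2$. The function $H$ has its unique maximum at $\theta_0$, and $H''(\theta_0)=-I$. So the maximizers $\theta_N$ and $\tilde\theta_N$ tend to $\theta_0$, and $\theta_N-\theta_0=O(N^{-1/2+\eta})$.

For large $N$ we also have $L_N(\theta)-L_N(\theta_N)\le-c(\theta-\theta_N)^2$ on $\Theta$, and likewise for $\tilde L_N$. By dominated convergence, the posterior densities of $\sqrt N(\theta-\theta_N)$ under $\Pi_N$ and of $\sqrt N(\theta-\tilde\theta_N)$ under $\tilde\Pi_N$ converge in $L^1((1+|v|)dv)$ to the $\mathcal N(0,1/I)$ density. Hence the two posteriors merge if and only if $\sqrt N(\tilde\theta_N-\theta_N)\to0$. Moreover,

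$$\tilde E_N[f]-E_N[f]=f(\tilde\theta_N)-f(\theta_N)+o(N^{-1/2}).$$

It remains to compare the maximizers. By the mean value theorem and (5.3),

$$(I+o(1))(\tilde\theta_N-\theta_N)=\tilde L_N'(\theta_N)=D_m'(\theta_N)+o(N^{-1/2})=\beta_m+o(N^{-1/2}).$$

The last step uses $\sqrt h\,|\theta_N-\theta_0|=o(N^{-1/2})$. ■

### 5.2 Upper bounds for $\beta_m$

All densities in this subsection are taken at $\theta_0$. Since $\int\tilde S^m\tilde p^m\,dy=0$,

$$\beta_m=-\int\mathcal E_m(S(x,\cdot);x)\,\mu(x)dx-\iint(\tilde S^m-S)(\tilde p^m-p)\,\mu(x)\,dy\,dx. \tag{5.4}$$

The second term is $O(h)$, by (5.1) and Lemma 6.1 (c).

In a gradient model, write $b_\theta=\nabla V_\theta$ with $V_\theta(0)=0$. The process is reversible:

$$e^{2V_\theta(x)}p_\theta(x,y)=e^{2V_\theta(y)}p_\theta(y,x).$$

This is classical for smooth $V_\theta$, and it extends by mollification and Lemma 6.1 (e). Differentiating its logarithm in $\theta$ gives

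$$S(x,y)=S(y,x)+2\partial_\theta V_{\theta_0}(y)-2\partial_\theta V_{\theta_0}(x).$$

The function $\partial_\theta V_{\theta_0}$ is Lipschitz. Lemma 6.1 (b), (d), (e) bounds the gradient of $S$ in its first argument by $Ce^{C|y-x|}$. Hence also $|\nabla_yS(x,y)|\le Ce^{C|y-x|}$. Theorem 2.1 (i) now gives

$$\beta_m=O(1/m)\quad\text{in every gradient model.} \tag{5.5}$$

In a general model, $h^{-1/2}(\tilde p^m-p)(x,\cdot)$ is dominated by $Cg_{2T}(\cdot-x)$. By Theorem 2.1 (iii), its integral against any $C_c^1$ function tends to zero. Approximate $S(x,\cdot)$ by such functions in $L^1(g_{2T}(\cdot-x))$, and use dominated convergence in $x$. This gives

$$\beta_m=o(m^{-1/2})\quad\text{in every model.} \tag{5.6}$$

Proposition 5.1, (5.5) and (5.6) prove all of Theorem 2.3 except the two necessity statements.

### 5.3 Necessity of $\liminf m/N>0$

Let $d\ge2$. For $b\in\mathcal X$, take $b_\theta=b+\theta e_1$ and $\theta_0=0$. By (3.2), this is a model if $\Theta$ is small enough. Its bias $\beta_m(b)$ is continuous in $b$, by Lemma 6.1 and Section 6.3.

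Consider the drifts $b_m$ of (3.1). The same two results show that $\mu^{b_m}S^{b_m}\to\mu^bS^b$ pointwise, with the bound $C_\eta e^{-\lambda_0|x|+\eta|y-x|^2}$. The kernels $h^{-1/2}(\tilde p^m-p)$ for $b_m$ are dominated by $Cg_{2T}(y-x)$. By Lemma 3.3 they converge weakly in $y$ to $\frac12a_0\varepsilon^2\dot p^{\,b}$. The second term of (5.4) is $O(h)$ uniformly on $\mathcal X$. Therefore

$$h^{-1/2}\beta_m(b_m)\longrightarrow-\tfrac12a_0\varepsilon^2\iint S^b\,\dot p^{\,b}\,\mu^b(x)\,dy\,dx=-\tfrac12a_0\varepsilon^2I(b)\ne0.$$

Suppose that $m(N_j)/N_j\to0$ along a subsequence. Apply Lemma 3.4 with $\Lambda_m=\beta_m$, $m_j=m(N_j)$ and $\eta_j=\sqrt{m_j/N_j}$. It provides a model in which $\sqrt N\beta_m$ is unbounded. By Proposition 5.1 the tuning is not sufficient for this model.

### 5.4 Necessity of $m/\sqrt N\to\infty$

It is enough to find a gradient model with $\lim\beta_m/h\ne0$. We do so for $d=1$. For $d>1$, one adds independent coordinates with drift $-\tanh x_i$, which leaves the scores unchanged.

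For a scalar drift $b\in C_b^\infty$ and $\varphi\in C_c^\infty$, the expansion of [16] gives

$$\lim_{m\to\infty}h^{-1}\mathcal E_m(\varphi;x)=-\frac12\int_0^TP_t\Big[\big(bb'+\tfrac12b''\big)\partial+b'\partial^2\Big]P_{T-t}\varphi(x)\,dt. \tag{5.7}$$

By Theorem 2.1 (i), (4.1) and approximation, (5.7) extends to $C^1$ functions whose derivative grows at most exponentially. In a smooth model this includes $S(x,\cdot)$. Also $\tilde p^m-p=O(h)$ pointwise [1], [6], so dominated convergence shows that the second term of (5.4) is $o(h)$. Thus $\lim\beta_m/h$ exists and is computed from (5.7).

Choose a smooth nondecreasing function $\chi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Take $\theta_0=\varepsilon$ and

$$b_\theta(x)=\theta\sin x-2\varepsilon\operatorname{sign}(x)\,\chi(|x|-\varepsilon^{-2}).$$

The drift $b_{\theta_0}$ is confining, and it is $O(\varepsilon)$ together with its derivatives. Let $\varepsilon\to0$. Under $\mu\propto e^{2V_{\theta_0}}$, the variable $x$ becomes uniform modulo $2\pi$, and $\varepsilon^{-2}-|x|\to\infty$ in probability. By Lemma 6.1 (e), the kernels and the score converge to those at zero drift, with the bounds used above.

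Put $B_0=\sin x\,\partial$. The bracket in (5.7), divided by $\varepsilon$, tends to the commutator $[\frac12\partial^2,B_0]$, and

$$\int_0^TG_t[\tfrac12\partial^2,B_0]G_{T-t}\,dt=G_TB_0-B_0G_T.$$

Write $z=y-x$, $\bar x=(x+y)/2$ and $\alpha_t=t/T-1/2$. The last operator has kernel $g_T(z)\Omega$, where

$$\Omega=\sin\bar x\,\sin\tfrac z2+\cos\bar x\,\Big(\tfrac{2z}T\sin\tfrac z2-\cos\tfrac z2\Big).$$

By Girsanov's theorem, the score $S_0$ at zero drift is the mean of $\int_0^T\sin X_t\,dX_t$ under the Brownian bridge from $x$ to $y$. Itô's formula gives

$$S_0=2\sin\bar x\,\sin\tfrac z2-\tfrac12\cos\bar x\int_0^Te^{-t(T-t)/(2T)}\cos(\alpha_tz)\,dt.$$

Hence $\varepsilon^{-1}\lim_m\beta_m/h\to\frac12E[S_0\Omega]$, where $\bar x$ is uniform modulo $2\pi$ and independent of $z\sim\mathcal N(0,T)$. Gaussian integration by parts yields

$$E[S_0\Omega]=E\sin^2\tfrac z2+\tfrac12e^{-T/4}\int_0^T\alpha_t\sinh(\alpha_tT/2)\,dt>0.$$

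For small $\varepsilon$ we therefore have $\lim\beta_m/h>0$. Since $S_0\not\equiv0$, Assumption 2.2 (4) holds for small $\varepsilon$ on a small interval $\Theta$. This completes the proof of Theorem 2.3. ■

### 5.5 Conclusion: the simulated estimator

As in [10], one may estimate $\tilde p^m_\theta$ with a Gaussian kernel of bandwidth $w$:

$$\hat p_\theta(x,y)=\frac1n\sum_{l=1}^ng_{w^2}\big(X^{x,(l)}_{(m)}(\theta)-y\big).$$

The $n$ copies are driven by independent Brownian motions, independent of the data. Let $\hat\Pi_N$ and $\hat E_N[f]$ be the resulting posterior and estimator. The simulated paths need not be continuous in $\theta$, so the pathwise derivatives used in [10] are not available. We integrate over $\theta$ instead, without optimizing $n$ and $w$.

**Proposition 5.2** *For a tuning with $m\le N^2$, let $w=N^{-3}$ and $n\ge N^{6d+10}$. Then $\|\hat\Pi_N-\tilde\Pi_N\|_{TV}=O(1/N)$ a.s. In particular, in every gradient model the choice $m=\lceil\sqrt N\rceil$ gives, for $f\in C^1(\Theta)$ and some finite random variable $\Xi$,*

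$$|\hat E_N[f]-E_N[f]|\le\Xi/\sqrt N\quad a.s.$$

*Proof.* Almost surely, $\max_{i\le N}|Y_i-Y_{i-1}|^2\le3T\ln N$ for large $N$. By Lemma 6.1 (d), $\tilde p_\theta^m(Y_{i-1},Y_i)\ge N^{-2}$ for all $\theta$ and $i\le N$.

Differentiating the last Euler step gives $|\Delta_y\tilde p^m_\theta|\lesssim m$. The bias of $\hat p_\theta$ is therefore $O(w^2m)=O(N^{-4})$. By Hoeffding's inequality, $\hat p_\theta(x,y)$ differs from its mean by more than $N^{-4}$ with probability at most $2e^{-2N^2}$.

Call $\theta$ bad if such a deviation occurs at one of the $N$ data pairs. By Fubini's theorem, Markov's inequality and the Borel–Cantelli lemma, the bad set almost surely has Lebesgue measure at most $e^{-N^2}$ for large $N$. On it, both likelihoods are at most $N^{3dN}$, whereas the Euler likelihood is everywhere at least $N^{-2N}$. So the bad set is negligible. Off it, the ratio of the two likelihoods is $(1+O(N^{-2}))^N=1+O(1/N)$.

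The last claim follows from Theorem 2.3 (i). ■

## 6 Appendix

### 6.1 Gaussian estimates

Estimates of the following type are known for real drifts; see in particular [8]. We prove them for complex drifts, so that Cauchy's formula controls derivatives in the parameter.

For Borel $b:\mathbb R^d\to\mathbb C^d$ with $|b|\le K$, let $Q$ have kernel $g_h(y-x-hb(x))$, with $g_h$ extended as an entire function. Define

$$P_t=\sum_{j\ge0}t^j\int G_{t\tau_0}BG_{t\tau_1}\cdots BG_{t\tau_j}\,d\tau_1\cdots d\tau_j, \tag{6.1}$$

where the integral is over $\tau_i>0$ with $\tau_0+\dots+\tau_j=1$. For real $b$ this is the semigroup of the diffusion, as one sees by iterating the identity $P_t=G_t+\int_0^tP_sBG_{t-s}ds$ given by Itô's formula. For two drifts $b$ and $b'$, telescoping each term of the series gives

$$P_t'-P_t=\int_0^tP_s'(B'-B)P_{t-s}\,ds. \tag{6.2}$$

Taking $b$ or $b'$ equal to zero gives the Duhamel formulas, and hence the forward and backward equations in the sense of distributions.

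**Lemma 6.1** *Let $1<c\le2$, $0<t\le T$ and $z=y-x$. The constants depend only on $d,T,K$, and on $c$ where indicated.*

**(a).** *$|\partial_t^r\nabla_x^ip_t(x,y)|\le C_c\,t^{-r-i/2}g_{ct}(z)$ for $r\le2$ and $i\le1$.*

**(b).** *$|p(x,y)|+|\nabla_xp(x,y)|\le Ce^{C|z|}g_T(z)$.*

**(c).** *$|\rho_k(x,y)-p_{t_k}(x,y)|\le C_c\sqrt h\,g_{ct_k}(z)$ for $1\le k\le m$.*

**(d).** *For real $b$, $\min(p,\tilde p^m)(x,y)\ge C^{-1}e^{-C|z|}g_T(z)$.*

**(e).** *The kernels are entire functions of $b$, and (a)–(c) also hold for their derivatives in $b$ of any fixed order. If uniformly bounded drifts converge weakly-$*$, then $p_t$, $\nabla_xp_t$ and their derivatives in a fixed direction converge pointwise.*

*Proof.* *(a), (b).* Write $c=1+\epsilon$. With $C$ depending only on $d$, we have $g_s\le Cg_{cs}$ and $|\nabla g_s|\le C(\epsilon s)^{-1/2}g_{cs}$. By Dirichlet's integral, $\nabla_x^i$ of the $j$-th term of (6.1) is bounded by

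$$\frac{(C/\sqrt\epsilon)^{j+1}K^jt^{(j-i)/2}}{\Gamma(1+(j-i)/2)}\,g_{ct}(z).$$

The sum over $j$ is at most $e^{C/\epsilon}t^{-i/2}g_{ct}(z)$. Taking $t=T$ and $\epsilon=1/(1+|z|)$ gives (b).

The kernel $(s\partial_s)^r\nabla^ig_s$ is bounded by $C_cs^{-i/2}g_{cs}$. So applying $(t\partial_t)^r$ to the $j$-th term of (6.1) produces at most $(2j+1)^r$ terms with bounds of the same form. This proves (a).

*(c).* For $1\le l\le m$ we have

$$Q^l=G_{t_l}+\sum_{k<l}Q^k(Q-G_h)G_{t_l-t_{k+1}}.$$

For $h\le s\le T$, the kernel of $(Q-G_h)G_{s-h}$ is $g_s(z-hb(x))-g_s(z)$. It is $O(hs^{-1/2}g_{cs})$, and it differs from the kernel of $hBG_s$ by $O(h^2s^{-1}g_{cs})$.

We use the following Gronwall inequality: if $0\le v_l\le a+C\sum_{k<l}h(t_l-t_k)^{-1/2}v_k$ for $l\le m$, then $v_l\lesssim a$. To prove it, multiply by $e^{-\nu t_l}$ with $\nu$ large, and use $\sum_{j\ge1}h\,t_j^{-1/2}e^{-\nu t_j}\le\sqrt{\pi/\nu}$. A first application gives $|\rho_l|\lesssim g_{ct_l}$.

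Let $\Phi(s)$ be the kernel of $P_sBG_{t_l-s}$. Then

$$\rho_l-p_{t_l}=\sum_{0<k<l}h(\rho_k-p_{t_k})BG_{t_l-t_k}+\Big(\sum_{k<l}h\Phi(t_k)-\int_0^{t_l}\Phi\Big)+O\big(h\ln(2m)\,g_{ct_l}\big).$$

By (a),

$$|\Phi(s)|\lesssim(t_l-s)^{-1/2}g_{ct_l},\qquad|\Phi'(s)|\lesssim\big(s^{-3/2}+(t_l-s)^{-3/2}\big)g_{ct_l}.$$

Use the first bound on the first and last time steps, and the second on the others. The quadrature error is then $O(\sqrt h\,g_{ct_l})$. A second application of the Gronwall inequality proves (c).

*(d).* Let $\xi_k$ be the Brownian bridge from $x$ to $y$ at time $t_k$. Then

$$\frac{\tilde p^m(x,y)}{g_T(z)}=E\exp\sum_{k<m}\Big(b(\xi_k)\cdot(\xi_{k+1}-\xi_k)-\tfrac h2|b(\xi_k)|^2\Big).$$

The conditional mean of $\xi_{k+1}-\xi_k$ is $h(y-\xi_k)/(T-t_k)$. Its expected length is at most $h|z|/T+h\sqrt{d/(T-t_k)}$. By Jensen's inequality, the ratio is at least

$$\exp\big(-K|z|-2K\sqrt{dT}-K^2T/2\big).$$

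Letting $m\to\infty$ gives the same bound for $p$.

*(e).* The series (6.1) and the integral defining $\rho_k$ converge uniformly on bounded sets of drifts. The first claim follows from Cauchy's estimates, with $K+1$ in place of $K$.

For fixed $t,x,y$, the $j$-th term of (6.1) and its $x$-gradient pair $b^{\otimes j}$ with fixed elements of $L^1(\mathbb R^{dj})$. Bounded weak-$*$ convergence passes to tensor powers. The second claim follows by dominated convergence and Cauchy's formula. ■

### 6.2 The kernel $M$

**Lemma 6.2** *There is a real radial function $\kappa$ with $\int\kappa=1$ and $|\kappa(z)|\le Ce^{-2|z|}$ such that $\frac12\Delta M=\kappa-\delta_0$. Moreover,*

$$\int(1+|z|)\big(|M|+|\nabla M|\big)e^{|z|}\,dz<\infty.$$

*Proof.* Let $\hat\kappa(\xi)=\sigma/(e^\sigma-1)$, with $\sigma=\xi\cdot\xi/2$. A pole requires $|\operatorname{Im}\xi|^2\ge2\pi$. So $\hat\kappa$ is holomorphic, with Gaussian decay, on $|\operatorname{Im}\xi|\le2$. Shifting the contour gives the bound on $\kappa$.

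Let $\omega_d$ be the area of the unit sphere, with $\omega_1=2$. Consider the radial function that vanishes at infinity and has gradient

$$-\frac{2z}{\omega_d|z|^d}\int_{|y|>|z|}\kappa(y)\,dy.$$

This gradient is $O(|z|^{1-d}e^{-3|z|/2})$, which gives the stated integrability. By the divergence theorem, half the Laplacian of the function is $\kappa-\delta_0$. Its Fourier transform is therefore $(1-\hat\kappa)/\sigma=\hat M$, so the function is $M$. ■

### 6.3 Ergodicity

Let $b$ be confining, and put $\mathcal V(x)=\exp(\lambda_0\sqrt{1+|x|^2})$. For small $\lambda_0>0$ and small $h$, direct computation and Taylor's formula give

$$(\tfrac12\Delta+B)\mathcal V\le-c\mathcal V+C,\qquad Q\mathcal V\le(1-ch)\mathcal V+Ch.$$

The kernels of $P_T$ and $Q$ are bounded below on compact sets. By the geometric ergodic theorem [13, Chapters 15–16], they have unique invariant laws, with $\mu(\mathcal V)+\mu_h(\mathcal V)\le C$. The same theorem gives $|P_{jT}H-\mu(H)|\le Ce^{-cj}\mathcal V$ whenever $|H|\le\mathcal V$. In particular, the stationary chain is exponentially mixing. The identity $\mu=\mu P_T$ and Lemma 6.1 give $0<\mu(y)\le Ce^{-\lambda_0|y|}$.

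The last bound is uniform on $\mathcal X$. Suppose that $b_j\to b$ weakly-$*$ in $\mathcal X$. Every subsequence of $\mu^{b_j}$ has a further subsequence converging weakly in $L^1$ to a probability density $\nu$. Along it, Lemma 6.1 (a), (e) gives

$$\mu^{b_j}(y)=\int\mu^{b_j}(x)p^{b_j}(x,y)\,dx\longrightarrow\int\nu(x)p^b(x,y)\,dx.$$

So $\nu$ is invariant for $p^b$, and $\mu^{b_j}\to\mu^b$ pointwise.
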